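# Percentile Prices for Guaranteed Display Advertising: An Exact Distribution-Free Law of Delivery Risk under I.I.D. Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Guaranteed display (GD) systems allocate impressions using one dual price per campaign, estimated from a log. For a campaign without competitors, the price is a percentile, and its delivery error does not depend on the score distribution. With $M$ competing campaigns, existing guarantees require a log about $M$ times larger. We show that competition adds no estimation risk. Suppose impressions are i.i.d., each fills one slot and uses one unit of budget, and ties are broken at random. At the largest optimal dual solution of the logged allocation problem, the vector of true traffic shares has *exactly* a Dirichlet law, for every joint distribution of scores. With the best choice of quotas, these prices are exactly minimax for delivery error among all methods that output a price vector. A log of size $O(\log(M/\delta)/(\varepsilon^2\rho_{\min}))$, where $\rho_{\min}$ is the smallest contracted share, puts every campaign within a factor $1\pm\varepsilon$ of its share with probability $1-\delta$. This order is necessary for equal small shares. The law also gives an exact formula for the expected hindsight optimum and extends to random arrival order.

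## 1 Introduction

In GD advertising, a publisher promises each campaign a number of impressions and decides, request by request, which campaign to show. The usual rule subtracts a dual price from each campaign's predicted score and selects the largest remainder. An error in the prices leads to underdelivery or to overspending, which cannot be undone.

Dai et al. (2023) proposed managing this risk in percentile space. Their method, RCPacing, expresses each price as a percentile of the campaign's own score distribution and throttles campaigns whose percentile is high. For a campaign that is alone, the percentile determines delivery whatever the distribution. Two difficulties arise with many campaigns:

- **Competition.** Delivery depends on all prices and on the correlations between scores. An error that is negligible for a large campaign might flood or starve a small one.
- **Scale.** Known guarantees for learned prices require, up to logarithms, $M/\varepsilon^2$ logged wins per campaign for relative error $\varepsilon$. They say little when there are thousands of campaigns.

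We show that a joint percentile exists and removes both difficulties. For unit-size impressions, our contributions are as follows:

- **An exact law.** Under i.i.d. traffic, the true shares at the largest optimal dual solution are Dirichlet distributed. Each campaign has the same risk as if it were alone (Theorem 1).
- **Exact optimality.** For every log size and every bounded lower semicontinuous loss of the shares, suitable quotas make these prices minimax among methods that output a price vector (Theorem 2). The factor $M$ in the log size becomes $\log M$, which is tight (Theorem 3).
- **An exact value formula.** The expected hindsight optimum is a Dirichlet average of the fluid optimum (Theorem 4). Parisi's formula for random assignment is a special case.
- **Online pacing with few updates.** In random order, $\log_2(1/\varepsilon)$ price vectors give smooth delivery and a $1-O(\varepsilon)$ fraction of the optimal value, once budgets are of order $\log(M/\varepsilon)/\varepsilon^2$ (Theorem 5).

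## 2 Related Work

Learning allocation prices from a sample was studied by Devanur and Hayes (2009), Feldman et al. (2010), and Vee et al. (2010). Agrawal et al. (2014) relearn prices at doubling times and require budgets of order $M\log(TM/\varepsilon)/\varepsilon^2$ for $T$ impressions. Hsu et al. (2016) show that demand converges uniformly over prices, with sample complexity linear in the number of goods. Teng and Wang (2026) learn static dual prices from $\tilde O(M/\varepsilon^2)$ sample sequences. These works allow more general requests than ours. We remove the factor $M$ in the unit-size case, with identically distributed or randomly ordered traffic.

Another line of work avoids this factor by updating after every request (Kesselheim et al. 2014; Agrawal and Devanur 2015; Gupta and Molinaro 2016). Kesselheim et al. re-solve the sample problem with the current request included, and for unit sizes they need no $\log M$ in the budget. Their symmetry argument gives the *mean* in Theorem 1. The same symmetry underlies transport-based ranks (Hallin et al. 2021) and conformal prediction (Ndiaye 2025). The mean does not control the error of a price vector that stays deployed.

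Exact coverage laws are classical for order statistics and sequentially cut blocks (Wilks 1941; Tukey 1947), and are known for fully supported random convex programs (Campi and Garatti 2008). Our moment calculation follows this tradition. The description of extreme prices by marginal values is standard (Gul and Stacchetti 1999). The count in Lemma 2 is closely related to the correspondence between matching fields and lattice points (Sturmfels and Zelevinsky 1993; Loho and Smith 2020). For independent exponential costs and unit quotas, the law of the price gaps was found by Nair et al. (2005). To our knowledge, the Dirichlet law for general scores is new.

## 3 Preliminaries

### 3.1 Problem Formulation

There are campaigns $1,\dots,M$ and an option $0$ of showing no GD ad. An impression is a score vector $v\in\mathbb R^{M+1}$ with law $P$. Campaign $j$ has contracted a traffic share $\rho_j>0$, with $\sum_{j\ge1}\rho_j<1$. Prices $\alpha$ give option $j$ the cell and the true share

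$$C_j(\alpha)=\{v: v_j-\alpha_j>v_i-\alpha_i\ \text{ for all } i\ne j\},\qquad q_j(\alpha)=P(C_j(\alpha)).$$

The *fluid optimum* $V(q)$ is the largest expected score of a randomized allocation rule with share vector $q$.

For a vector $k$ of nonnegative integers, write $|k|=\sum_jk_j$. Cut $[0,1]$ at $|k|-1$ independent uniform points and merge the pieces into groups of sizes $k_0,\dots,k_M$. The group lengths have the Dirichlet law $\mathrm{Dir}(k)$, whose $j$th marginal is $\mathrm{Beta}(k_j,|k|-k_j)$. For $Q\sim\mathrm{Dir}(k)$ and $r=\sum_j r_j$,

$$\mathbb E\prod_jQ_j^{r_j}=\frac{\prod_j k_j(k_j+1)\cdots(k_j+r_j-1)}{|k|(|k|+1)\cdots(|k|+r-1)}.\tag{1}$$

### 3.2 The Logged Allocation Problem

Let $S=(v^1,\dots,v^N)$ be a log. For $|c|=N$, let $W_S(c)$ be the largest total score of an assignment that gives $c_j$ impressions to each option $j$. For every $\alpha$,

$$W_S(c)\le\sum_{t=1}^N\max_j\,(v^t_j-\alpha_j)+\alpha^\top c.\tag{2}$$

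Equality holds exactly when some assignment with counts $c$ gives every impression one of its best options at prices $\alpha$. We then say that $\alpha$ *supports* $c$. These vectors $\alpha$ are the optimal dual solutions.

## 4 Motivation

### 4.1 Assumptions

- **Unit impressions.** Each impression goes to one option and uses one unit of its budget.
- **Unknown i.i.d. traffic.** Unless stated otherwise, logged and future impressions are independent draws from $P$. The scores within an impression may be arbitrarily dependent.
- **No ties.** For $i\ne j$, the difference $v_i-v_j$ has no atoms. Section 5.2 removes this assumption.

### 4.2 Motivation

Consider one campaign with $v_0=0$, and set its price to the $k_1$th largest logged score. Its true share is then $\mathrm{Beta}(k_1,N+1-k_1)$ for every continuous distribution.

Uniform convergence cannot extend this fact to many campaigns. As prices vary, one campaign's cell ranges over orthants in $M$ dimensions, a class of VC dimension $M$.

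We use a different property of the order statistic. It supports both $k_1$ wins and $k_1-1$ wins, so it clears the log whichever option the next impression takes. We ask for the same property with $M+1$ options.

## 5 Percentile Pricing Algorithm

### 5.1 Percentile Prices

Choose positive integer *quotas* $k_0,\dots,k_M$ with $|k|=N+1$. Let $e_j$ be the $j$th unit vector. The *percentile prices* are

$$\alpha_j(S,k)=W_S(k-e_0)-W_S(k-e_j).\tag{3}$$

By Lemma 1, they support $k-e_j$ for every $j$. They are also the coordinatewise largest optimal dual solution for counts $k-e_0$, normalized by $\alpha_0=0$.

**Algorithm 1: Percentile pricing**

1. Compute an optimal assignment $a$ of the log with counts $k-e_0$.
2. For each option $i$ used by $a$ and each $j\neq i$, create an edge $i\to j$ of length $d(i,j)=\min\{v_i^t-v_j^t:a(t)=i\}$.
3. Let $\alpha_j$ be the shortest-path distance from $j$ to $0$.
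4. Give each new impression to $\arg\max_j(v_j-\alpha_j)$.

### 5.2 Ties and Targeting

Let $g_j\in\{0,1\}$ indicate that an impression is eligible for option $j$, with $g_0=1$. Draw fresh independent uniform variables $U_j$ for every impression. Replace $v_j$ by the triple $(g_j,v_j,U_j)$ and compare triples lexicographically. Prices become triples too.

Proposition 1 shows that Theorem 1 then holds for every joint law of eligibility and scores. It also shows that no ineligible impression is served whenever the resulting shares can be delivered on target. Throttling at fixed rates can be included in $g_j$.

### 5.3 Online Repricing

Suppose there is no log, $T$ impressions will arrive, and campaign $j$ has integer budget $B_j$. We use the doubling schedule of Agrawal et al. (2014) with percentile prices.

**Algorithm 2: Online percentile pricing**

1. Leave the first $\varepsilon T$ impressions unallocated.
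2. For $N=\varepsilon T,2\varepsilon T,\dots,T/2$:
   - Set $h_N=\varepsilon\sqrt{T/N}$ and $k_j=\lfloor(N+1)(1-2h_N)B_j/T\rfloor$ for $j\ge1$. Let $k_0=N+1-\sum_{j\ge1}k_j$.
   - Compute percentile prices from the first $N$ impressions.
   - Use them for the next $N$ impressions, dropping any impression whose winner has exhausted its budget.

## 6 Theoretical Results

We evaluate delivery, value and smoothness. All proofs are in the appendix.

### 6.1 Delivery Risk

Call a list of impressions *generic* if two different assignments of the same sublist, with the same counts, never have equal total score. Under Section 4.1 this holds almost surely.

**Theorem 1 (exact law).** *Let $k$ be positive quotas with $|k|=N+1$.*

*(a) For every $P$ without ties,*
$$q(\alpha(S,k))\sim\mathrm{Dir}(k).$$

*(b) Suppose only that the log and $r$ further impressions form an exchangeable, almost surely generic list. Then the winners of those $r$ impressions have the law of $r$ independent draws from a random vector $Q\sim\mathrm{Dir}(k)$.*

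Campaign $j$ therefore has share $\mathrm{Beta}(k_j,N+1-k_j)$, whose relative standard deviation is below $1/\sqrt{k_j}$. A quota of 10,000 gives less than 1%, for any number of competitors. Two campaigns with equal quotas have equal estimation risk, even if their prices lie at very different percentiles of their own scores.

The bound on overspending extends to whichever dual solution a solver returns.

**Corollary 1.** *Let $c$ be positive counts with $|c|=N$. For each $j$, the maximum of $q_j(\beta)$ over all optimal dual solutions $\beta$ for $W_S(c)$ has law $\mathrm{Beta}(c_j+1,N-c_j)$.*

### 6.2 Optimality

A *pricing method* is a measurable, possibly randomized map from logs of size $N$ to price vectors $\hat\alpha$. It may exclude some, but not all, options by pricing them at $+\infty$. A zero quota is implemented in this way.

**Theorem 2 (exact minimax risk).** *For every $N\ge1$ and every bounded lower semicontinuous loss $\ell$ on the simplex,*

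$$\inf_{\hat\alpha}\ \sup_P\ \mathbb E\,\ell(q(\hat\alpha))=\min_{k\ge0,\ |k|=N+1}\ \mathbb E_{Q\sim\mathrm{Dir}(k)}\,\ell(Q).$$

*The infimum is over pricing methods, the supremum is over laws without ties on $\{0\}\times[0,1]^M$, and $k$ is integral. Percentile prices with a minimizing $k$ attain the infimum.*

**Theorem 3 (log size).** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$, and write $\rho_{\min}=\min_{j\ge1}\rho_j$.*

*(a) Take $k_j=\lfloor(N+1)\rho_j\rfloor$ for $j\ge1$. If*
$$N\ge\frac{4\ln(2M/\delta)}{\varepsilon^2\rho_{\min}},$$
*then with probability at least $1-\delta$, percentile prices satisfy $|q_j-\rho_j|\le\varepsilon\rho_j$ for every campaign.*

*(b) Suppose all shares equal $\rho\le1/(4M)$ and $\varepsilon,\delta\le1/8$. Any pricing method with this guarantee for every $P$ without ties needs $N\ge c_0\ln(M/\delta)/(\varepsilon^2\rho)$, where $c_0>0$ is an absolute constant.*

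### 6.3 Value

**Theorem 4 (exact value).** *Suppose scores are integrable. Given the log, percentile prices earn $V(q(\alpha(S,k)))$ per impression, the most possible for their shares. If $S'$ consists of $N+1$ i.i.d. impressions, then*

$$\mathbb E\,W_{S'}(k)=(N+1)\,\mathbb E_{Q\sim\mathrm{Dir}(k)}V(Q).\tag{4}$$

Before any budget cap is applied, the learned rule thus earns exactly as much per impression, on average, as a clairvoyant who allocates $N+1$ impressions with the same quotas.

For example, if all options have independent standard Gumbel scores, the logit formula gives $V(q)=\gamma-\sum_jq_j\ln q_j$, where $\gamma$ is Euler's constant. Writing $H_m$ for harmonic numbers, (4) becomes
$$\mathbb E\,W_{S'}(k)=|k|\gamma+\sum_jk_j(H_{|k|}-H_{k_j}).$$
For exponential costs, (4) recovers Parisi's formula, proved by Linusson and Wästlund (2004) and Nair et al. (2005). The appendix includes this calculation as a check.

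### 6.4 Online Delivery

**Corollary 2 (smoothness).** *Let $p_j=k_j/(N+1)$. Among $b$ new impressions, the number won by campaign $j$ has mean $bp_j$ and variance*
$$bp_j(1-p_j)\,\frac{N+1+b}{N+2}.$$

Exact prices for the shares $p$ would give variance $bp_j(1-p_j)$. Pricing each period from the previous one, so that $N=b$, therefore less than doubles the variance.

**Corollary 3 (traffic that varies within the day).** *Let yesterday and today be independent copies of a Poisson process of impressions with finite expected size. Its rate and its score law, without ties, may vary arbitrarily over the day. Price from yesterday's $N$ impressions with $k_j=B_j$ for $j\geq 1$, using any prices if $N<\sum_jB_j$. Up to total variation distance $\Pr(N<\sum_jB_j)$, today's uncapped win counts are independent negative binomial variables with means $B_j$ and variances $2B_j$.*

In this model, estimation errors do not cascade between campaigns.

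**Theorem 5 (random order).** *Fix $T$ impressions with nonnegative scores and $v_0=0$, eligible for all campaigns and arriving in uniformly random order. Break ties as in Section 5.2. Let $\varepsilon=2^{-L}\le1/16$ with $L$ and $\varepsilon T$ integers, and suppose*
$$\sum_jB_j\le T,\qquad \min_jB_j\ge16\ln(M/\varepsilon)/\varepsilon^2 .$$
*Algorithm 2 uses $L$ price vectors, exceeds no budget, and earns in expectation at least $1-22\varepsilon$ times the hindsight optimum. With probability at least $1-\varepsilon$, every campaign's cumulative delivery is within $11\varepsilon B_j$ of $tB_j/T$ at every time $t$.*

## 7 Conclusion

The largest optimal dual solution is an order statistic for the whole market. Its delivery risk depends only on the quotas, and with suitable quotas no pricing method has a smaller worst-case risk. The results require unit-size impressions and a log that is exchangeable with the traffic to be served. They do not cover multi-slot requests or unpredictable drift, against which throttling and feedback remain useful.

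## Appendix: Theoretical Proofs

### Definition 1

For positive quotas $k$ with $|k|=N+1$, a price vector is *$k$-balanced* for $S$ if it supports $k-e_j$ for every $j$. An impression is *tied* if it has at least two best options.

### Lemma 1

*Algorithm 1 returns a $k$-balanced vector $\alpha$. It is the only one with $\alpha_0=0$, and it is given by (3). If $\beta$ supports $k-e_i$, then $\beta_j-\beta_i\le\alpha_j-\alpha_i$ for all $j$.*

**Proof.** The graph has no negative cycle. Otherwise, moving a minimizing impression along each edge of a simple negative cycle would preserve the counts and improve $a$. Every $j\ne0$ has an edge to $0$, because $k_j\ge1$. So the distances exist, $\alpha_0=0$, and $\alpha_i\le d(i,j)+\alpha_j$ on every edge.

For $a(t)=i$, this gives $v_i^t-\alpha_i\ge v_j^t-\alpha_j$. Hence $\alpha$ supports $k-e_0$.

Along a simple shortest path from $j$ to $0$, each edge's minimizing impression is indifferent between the two endpoints. Moving these impressions along the path changes the counts to $k-e_j$ and leaves every impression at a best option. Thus $\alpha$ is balanced.

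If $\beta$ supports $k-e_i$, then (2) is an equality at $k-e_i$. Subtracting (2) at $k-e_j$ gives
$$\beta_j-\beta_i\le W_S(k-e_i)-W_S(k-e_j),$$
with equality if $\beta$ also supports $k-e_j$. The remaining claims follow. ∎

### Lemma 2

*If $S$ is generic and $\alpha$ is $k$-balanced, then exactly $k_j-1$ impressions of $S$ lie in $C_j(\alpha)$, for every $j$.*

**Proof.** Let $s_j$ be this number. Since $\alpha$ supports $k-e_j$, we have $s_j\le k_j-1$.

For each tied impression, draw an edge between two of its best options. Suppose the resulting multigraph contains a cycle, possibly of length two. Its two orientations give different assignments of the same impressions. Both use each option on the cycle once, and both use only best options. Their total scores are therefore equal, contradicting genericity.

The multigraph is thus a forest on $M+1$ vertices, so at most $M$ impressions are tied. Hence
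$$\sum_js_j\ge N-M=\sum_j(k_j-1),$$
which forces $s_j=k_j-1$ for every $j$. ∎

### Lemma 3

*Let $z\in C_j(\alpha)$. Then $\alpha$ is $k$-balanced for $S$ if and only if it is $(k+e_j)$-balanced for $(S,z)$.*

**Proof.** Every assignment to best options sends $z$ to $j$. Adding or deleting $z$ therefore converts between such assignments with counts $k-e_i$ and with counts $k+e_j-e_i$. ∎

### Lemma 4

*Let $0<\rho<1$, $0<\varepsilon\le1$ and $\varepsilon N\rho\ge4$. If $m=\lfloor(N+1)\rho\rfloor$ and $Y\sim\mathrm{Beta}(m,N+1-m)$, then*
$$\Pr(|Y-\rho|>\varepsilon\rho)\le2e^{-\varepsilon^2N\rho/4}.$$

**Proof.** Put $\mu=N\rho$, so that $|m-\mu|\le1$. We have $\Pr(Y\le x)=\Pr(\mathrm{Bin}(N,x)\ge m)$. Chernoff's bounds give
$$\Pr(Y>(1+\varepsilon)\rho)\le e^{-\varepsilon^2\mu/(2+2\varepsilon)},\qquad \Pr(Y<(1-\varepsilon)\rho)\le e^{-(\varepsilon\mu-1)^2/(2\mu)}.$$
Both are at most $e^{-\varepsilon^2\mu/4}$, because $\varepsilon\le1$ and $\varepsilon\mu-1\ge3\varepsilon\mu/4$. ∎

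### Proof of Theorem 1

We first prove (b). Let $S'=(S,z^1,\dots,z^r)$. Fix options $j_1,\dots,j_r$, let $r_j$ count the occurrences of $j$, and put $k'_j=k_j+r_j$. Consider the events
$$E=\{z^s\in C_{j_s}(\alpha(S,k))\ \text{for all }s\},\qquad E'=\{z^s\in C_{j_s}(\alpha(S',k'))\ \text{for all }s\}.$$
On either event, repeated use of Lemma 3 and the uniqueness in Lemma 1 show that $\alpha(S,k)=\alpha(S',k')$. Hence $E=E'$.

By (3), the vector $\alpha(S',k')$ does not depend on the order of $S'$. By Lemma 2, its $j$th cell contains exactly $k_j+r_j-1$ of the $N+r$ impressions. Exchangeability lets us shuffle $S'$ uniformly, so that the last $r$ impressions are a sample without replacement. Therefore
$$\Pr(E)=\Pr(E')=\frac{\prod_j(k_j+r_j-1)(k_j+r_j-2)\cdots k_j}{(N+r)(N+r-1)\cdots(N+1)},$$
where the $j$th product has $r_j$ factors. This is (1), which proves (b).

For (a), an i.i.d. list is almost surely generic. Indeed, the score difference between two distinct assignments contains a term $v_i^t-v_j^t$ with $i\ne j$, which has no atoms and is independent of the other terms. Independence also gives
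$$\Pr(E)=\mathbb E\prod_jq_j(\alpha(S,k))^{r_j}.$$
The share vector thus has all the moments of $\mathrm{Dir}(k)$, and moments determine a law on a compact set. ∎

### Proofs of Corollaries 1–3

For Corollary 1, let $\alpha=\alpha(S,c+e_j)$, which supports $c$. If $\beta$ also supports $c$, Lemma 1 gives $\beta_i-\beta_j\le\alpha_i-\alpha_j$ for every $i$. Hence $C_j(\beta)\subseteq C_j(\alpha)$. The maximum is therefore $q_j(\alpha)$, and Theorem 1 gives its law.

For Corollary 2, the count is $\mathrm{Bin}(b,Q_j)$ given $Q_j$, and $Q_j$ has mean $p_j$ and variance $p_j(1-p_j)/(N+2)$. Apply the law of total variance.

For Corollary 3, let $\Lambda$ be the expected daily volume and $B=\sum_jB_j$. Given $N$, the shuffled log is i.i.d. from the rate-weighted average score law. Given the prices, today's wins are independent Poisson variables with means $\Lambda q_j$.

Now realize $N$ as the number of points in $[0,\Lambda]$ of a unit-rate Poisson process. Let $G_1,\dots,G_M$ be the sums of consecutive groups of $B_1,\dots,B_M$ interarrival times. They are independent, with $G_j\sim\mathrm{Gamma}(B_j,1)$. Given any value $N\ge B$, Theorem 1 shows that $(G_j)_{j\ge1}$ and $(\Lambda q_j)_{j\ge1}$ have the same law. The two vectors can thus be coupled to agree whenever $N\ge B$. Finally, a Poisson variable with mean $G_j$ is negative binomial with mean $B_j$ and variance $2B_j$. ∎

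### Proof of Theorem 2

Theorem 1 treats all options alike. Applying it to the options with positive quota proves the upper bound.

For the lower bound, fix a pricing method. We use Ramsey's theorem to make its behavior depend only on order, an idea due to Moran et al. (1985).

*Instances.* For $y\in(0,1)$, let $v_j(y)=jy/M$. For any prices, the smallest maximizer $J(y)$ of $v_j(y)-\alpha_j$ is nondecreasing in $y$. Choose disjoint intervals $I_1<I_2<\cdots$ of positive length in $(0,1)$, with left endpoints $y_1<y_2<\cdots$.

*Homogenization.* Take indices $b_0<a_1<b_1<\cdots<a_N<b_N$. Draw one uniform point from each $I_{a_s}$, shuffle the corresponding impressions, and run the method on them. Let $\nu(a,b)$ be the resulting law of $(J(y_{b_0}),\dots,J(y_{b_N}))$.

Fix $\eta>0$. Partition the laws on $\{0,\dots,M\}^{N+1}$ into finitely many classes of total variation diameter at most $\eta$. Ramsey's theorem states that every finite coloring of the $(2N+1)$-subsets of $\mathbb N$ is constant on the subsets of some infinite set. After passing to a subsequence of the intervals, we may therefore assume that all $\nu(a,b)$ lie in one class. Fix a law $\nu$ in that class.

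*The hard law.* Let $P$ choose an index uniformly from $\{1,\dots,K\}$, and then choose $y$ uniformly from that interval. This law has no ties. Let $a_1\le\dots\le a_N$ be the sorted indices of the log, and set $a_0=0$ and $a_{N+1}=K+1$. With probability $1-O(N^2/K)$, all differences $a_{s+1}-a_s$ are at least $2$. Condition on such an $a$.

For $s=0,\dots,N$, put $J_s^-=J(y_{a_s+1})$ and $J_s^+=J(y_{a_{s+1}-1})$. Then $J^-\le J^+$ coordinatewise, and their laws are within $\eta$ of each other. Hence
$$\Pr(J^-\ne J^+)\le\mathbb E\sum_s(J_s^+-J_s^-)\le M(N+1)\eta.$$

When $J^-=J^+$, monotonicity sends every interval with index strictly between $a_s$ and $a_{s+1}$, except possibly the last, to option $J_s^-$. Thus
$$q_j=\sum_{s:\,J_s^-=j}\frac{a_{s+1}-a_s}{K+1}+O(N/K).$$

*The limit.* Given $a$, the law of $J^-$ is within $\eta$ of $\nu$, which does not depend on $a$. Let $\eta\to0$ and $K\to\infty$ along a sequence on which $\nu$ converges. The normalized gaps converge to $N+1$ uniform spacings, independent of their labels. So the law of $q$ converges weakly to a mixture of laws $\mathrm{Dir}(k)$ with $|k|=N+1$. By the portmanteau theorem, $\liminf\mathbb E\,\ell(q)$ is at least the expected loss under this mixture, and hence at least the stated minimum. ∎

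### Proof of Theorem 3

Part (a) follows from Theorem 1, Lemma 4 and a union bound. The bound on $N$ ensures $\varepsilon N\rho_j\ge4$, and $k_0\ge1$ because $\sum_{j\ge1}\rho_j<1$.

For (b), the indicator of failure is lower semicontinuous. By Theorem 2, some $Q\sim\mathrm{Dir}(k)$ with $|k|=N+1$ has all campaign coordinates in $[(1-\varepsilon)\rho,(1+\varepsilon)\rho]$ with probability at least $1-\delta$.

Condition on values of $Q_1,\dots,Q_{j-1}$ in this range. Their sum $\sigma$ is at most $9/32$. We have $Q_j=(1-\sigma)Y$, where $Y\sim\mathrm{Beta}(a,b)$ and $a+b\le N+1$. Success requires
$$Y\in I=[(1-\varepsilon)p,(1+\varepsilon)p],\qquad p=\frac{\rho}{1-\sigma}\le1.4\rho\le0.35.$$

If $ab=0$, this is impossible. If $a\ge3Np$, the binomial representation in Lemma 4 and Markov's inequality give $\Pr(Y\in I)\le3/8$.

Otherwise, let $f$ be the density of $Y$ and put $u=2\varepsilon p$. For $x\in I$, both $x-u$ and $x+u$ lie in $(0,1)$. Also $u/x\le16\varepsilon/7$ and $u/(1-x)\le4\varepsilon p$. Hence, for an absolute constant $C$,
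$$\frac{f(x-u)f(x+u)}{f(x)^2}=\Big(1-\frac{u^2}{x^2}\Big)^{a-1}\Big(1-\frac{u^2}{(1-x)^2}\Big)^{b-1}\ge e^{-C\varepsilon^2N\rho}=:\kappa .$$
It follows that $f(x-u)+f(x+u)\ge\kappa f(x)$. The intervals $I-u$, $I$ and $I+u$ have disjoint interiors, so integration gives $\Pr(Y\notin I)\ge\kappa\Pr(Y\in I)$.

In every case, $\Pr(Y\notin I)\ge\kappa/2$. Multiplying over the campaigns gives
$$e^{-2\delta}\le1-\delta\le(1-\kappa/2)^M\le e^{-M\kappa/2}.$$
Thus $C\varepsilon^2N\rho\ge\ln(M/(4\delta))\ge\frac13\ln(M/\delta)$. ∎

### Proof of Theorem 4

Any allocation rule $x(v)$ with shares $q(\alpha)$ satisfies
$$\mathbb E\,v^\top x(v)=\mathbb E\,(v-\alpha)^\top x(v)+\alpha^\top q(\alpha)\le\mathbb E\max_j(v_j-\alpha_j)+\alpha^\top q(\alpha).\tag{5}$$
The price rule attains equality, which proves the first claim.

Now let $S'=(S,z)$ and $\alpha=\alpha(S,k)$. If $z\in C_j(\alpha)$, extend an assignment of $S$ to best options, with counts $k-e_j$, by sending $z$ to $j$. By (2) and genericity, this is the unique optimal assignment of $S'$ with counts $k$. By exchangeability, $z$ contributes an expected score of $\mathbb E\,W_{S'}(k)/(N+1)$. By the first claim and Theorem 1, its expected score is also $\mathbb E\,V(Q)$. ∎

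### Proposition 1

*With the triples of Section 5.2, Theorem 1 holds without the no-ties and genericity assumptions. Suppose scores are integrable and the resulting share vector can be delivered by eligible assignments. Then the price rule almost surely makes only eligible assignments, and it has the largest expected score among eligible rules with those shares.*

**Proof.** Inequality (2) and Lemmas 1–3 use only addition, subtraction and a translation-invariant total order. They therefore hold for triples. The uniform coordinates make every finite list almost surely generic, so the proof of Theorem 1 applies unchanged.

An integrable random vector that is lexicographically nonnegative has a lexicographically nonnegative mean. So (5) also holds for triples. Among rules with the same shares, the price rule thus maximizes first the probability of an eligible assignment and then the expected score. ∎

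### Proof of Theorem 5

*Delivery.* Fix a phase $N$ and a campaign $j$. Write $h=h_N\le1/4$, $\rho_j=B_j/T$ and $\mu=N\rho_j$, so that $h^2\mu=\varepsilon^2B_j$. Since $h\mu\ge8$, the quota satisfies $(1-4h)\mu\le k_j\le\mu$.

Let $X_j(s)$ count the campaign's wins among the first $s$ impressions of the phase, ignoring its budget. By Theorem 1(b), this is a binomial process with a Beta-distributed success probability $Q_j$. Lemma 4, applied to the share $(1-2h)\rho_j$ with accuracy $h$, gives
$$(1-3h)\rho_j\le Q_j\le(1-h)\rho_j,$$
except with probability $2e^{-\varepsilon^2B_j/8}$. Given such a $Q_j$, the maximal form of Chernoff's bound gives $|X_j(s)-sQ_j|\le h\mu$ for all $s\le N$, except with probability $2e^{-\varepsilon^2B_j/3}$.

Let $\mathcal G$ be the event that these bounds hold for all campaigns and phases. Then $\Pr(\mathcal G^c)\le4ML(\varepsilon/M)^2\le\varepsilon$. On $\mathcal G$,
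$$(1-4h)\mu\le X_j(N)\le\mu,\qquad|X_j(s)-s\rho_j|\le4h\mu .$$
The phase lengths sum to less than $T$, so no impression is dropped for lack of budget. Since $\sum_N\sqrt{N/T}<2.5$, the cumulative deviation is at most
$$\varepsilon B_j+4\varepsilon B_j\sum_N\sqrt{N/T}\le11\varepsilon B_j.$$

*Value.* We follow the telescoping argument of Agrawal et al. (2014). Let $F_N$ be the optimal fractional value on the first $N$ impressions when campaign $j$ may receive at most $N\rho_j$. Then $F_T$ is the hindsight optimum. Averaging these fractional solutions over the arrival order and scaling by $T/N$ gives a feasible solution of the full problem. Hence $\mathbb EF_N\le(N/T)F_T$.

Write $W_N$ for the optimal score on the first $N$ impressions. The prices of phase $N$ support $k-e_0$ on these impressions, and they support $c=k-e_0+X(N)$ on the first $2N$. On $\mathcal G$, the phase therefore earns $W_{2N}(c)-W_N(k-e_0)$.

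The second term is at most $F_N$, because $k_j\le N\rho_j$. For the first, $c_j\ge(1-4h_N)\,2N\rho_j$ for every campaign. Scale a solution for $F_{2N}$ by $1-4h_N$ and fill it up to counts $c$. Scores are nonnegative and the transportation polytope is integral, so $W_{2N}(c)\ge(1-4h_N)F_{2N}$.

Summing over phases, the value on $\mathcal G$ is at least $F_T-F_{\varepsilon T}-4\sum_Nh_NF_{2N}$. Off $\mathcal G$ it is nonnegative. The expected value is therefore at least
$$F_T\Big(1-2\varepsilon-8\varepsilon\sum_N\sqrt{N/T}\Big)\ge(1-22\varepsilon)F_T.\qquad∎$$

### A Check: Parisi's Formula

Take $n$ options with unit quotas and independent $\mathrm{Exp}(1)$ costs $-v_j$. Relabel the learned prices so that $\alpha_1\le\dots\le\alpha_n$, and set $\alpha_{n+1}=\infty$. Given the prices, let
$$Y=\min_j(\alpha_j-v_j),\qquad R_i=\Pr(Y>\alpha_i),\qquad \Delta_i=R_i-R_{i+1}.$$
On $(\alpha_i,\alpha_{i+1})$, the variable $Y$ has hazard rate $i$, and the winner is uniform on $\{1,\dots,i\}$. Hence
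$$q_j=\sum_{i\ge j}\frac{\Delta_i}{i},\qquad\alpha_{i+1}-\alpha_i=\frac1i\ln\frac{R_i}{R_{i+1}},\qquad\mathbb E[Y\mid\alpha]=\alpha_1+\sum_i\frac{\Delta_i}{i}.$$

By Theorem 1, the sorted shares are uniform on the ordered simplex, so their linear image $\Delta$ is $\mathrm{Dir}(1,\dots,1)$. For $l>i$, weighting by $\Delta_l$ makes $R_{i+1}/R_i$ a $\mathrm{Beta}(n-i+1,1)$ variable. Thus $\mathbb E[\Delta_l\ln(R_i/R_{i+1})]=1/(n(n-i+1))$. By (4), the expected minimum assignment cost is
$$n\,\mathbb E[Y-\alpha^\top q]=H_n-\sum_{i<l\le n}\frac{1/i-1/l}{n-i+1}=\sum_{\substack{a,l\le n\\ a+l>n}}\frac1{al}=\sum_{i=1}^n\frac1{i^2}.$$
The last equality holds because the double sum grows by $(2H_n-2H_{n-1})/n-1/n^2=1/n^2$ when $n-1$ is replaced by $n$.
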